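# Robust tests for unbounded linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birgé used tests between Hellinger balls to show that a linear regression model of dimension $D$ can be estimated robustly with a risk of order $D$, provided that the regression function is bounded. His constant grows like the logarithm of the bound. The later $\rho$-estimators need no such bound, but their risk bounds contain a factor $\log(n/D)$. We ask whether one of these logarithms must be paid and show that neither must: the bound on the regression function can be replaced by a quantile range of the errors. This holds for every fixed or random design, with model selection, and with a universal constant for all log-concave errors. It extends to errors of unknown scale or shape. The remaining dependence on the error distribution is optimal in the worst case. The proof rests on a covering of Hellinger balls, which may be unbounded, by exponentially many ellipsoids.

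*Keywords and phrases:* Robust testing, Hellinger distance, linear regression, model selection.

## 1. Introduction

Le Cam [15, 16] discovered that estimators can be assembled from tests between Hellinger balls, and Birgé [3] turned this idea into a general method of model selection, T-estimation. Explicit tests for independent observations are given in [4]. Section 4.4 of that paper applies them to the regression problem
$$Y_i=s_i+\xi_i,\qquad 1\le i\le n,$$
with i.i.d. errors of known distribution $P$. Let $P_x$ be the translate of $P$ by $x$ and let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The loss of an estimator $\widehat s$ is $\sum_i h^2(P_{s_i},P_{\widehat s_i})$. Suppose that the $s_i$ belong to $[-M,M]$ and that, for some $\alpha\ge1$,
$$a|x-y|\le h^\alpha(P_x,P_y)\le b|x-y|\quad\text{for }x,y\in[-M,M].\tag{1.1}$$
A comparison of volumes then shows that a linear model of dimension $D$ contributes a term of order $D\log(5^\alpha b/a)$ to the risk.

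Since $h\le1$, (1.1) forces $a\le 1/(2M)$, so this term grows at least like $D\log M$. The obstacle is geometric. The line of constant vectors already contains infinitely many points whose mutual distances are comparable to its diameter, and its metric dimension is infinite. For this particular model, a preliminary quantile estimator restores compactness. As Baraud, Birgé and Sart point out in Section 1.5 of [2], this remedy is not available in regression. Their $\rho$-estimators, developed further in [1], dispense with $M$. For unimodal errors they lead to a term of order $D[1+\log_+(n/D)]$.

For an unbounded model, the general theory thus offers a choice between $\log M$ and $\log(n/D)$. *Does unboundedness really have a price?*

We show that it does not. It suffices that (1.1) hold on an interval long enough to contain 90% of the errors. The bound $D\log(5^\alpha b/a)$ is then valid over the whole linear space and for any design. No moment or shape condition on $P$ is needed. For Cauchy, uniform or arbitrary log-concave errors, this removes the logarithm from the bounds of [1, 2]. We also show that the logarithm cannot be removed under unimodality alone. Related logarithmic bounds for a single location parameter appear in [10], while [9] studies efficient algorithms for regression with unknown errors.

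The main tool describes sets such as $\{v\in S:\sum_i(1\wedge v_i^2)\le w\}$, where $S$ is a linear space of dimension $D$. These sets have been studied in numerical linear algebra in connection with Tukey's loss. Clarkson, Wang and Woodruff [7] proved, by random sampling, that all their large coordinates lie in one set of about $Dw$ indices, up to logarithmic factors; see also [13]. We need sets of only $O(w)$ indices, and obtain them by allowing $e^{O(D)}$ different sets. The argument combines a leave-one-out identity for leverages, used for instance in [8] and [17], with a conditioning device in the spirit of Clarkson and Shor [6].

## 2. The framework and the main risk bound

### 2.1. Regression models

We observe independent pairs $(Z_i,Y_i)$, $1\le i\le n$, where $Y_i$ is real and $Z_i$ belongs to some measurable space. Their distributions are arbitrary and unknown. We denote by $R_i(\cdot|Z_i)$ the conditional distribution of $Y_i$ and set, for a measurable function $t$,
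$$H^2(R,P_t)=\sum_{i=1}^n\mathbb E\big[h^2\big(R_i(\cdot|Z_i),P_{t(Z_i)}\big)\big].$$
The same formula defines the distance $H$ between any two families of conditional distributions. When $t$ is an estimator, it is held fixed in this expectation. The fixed design is the case $Z_i=i$. Functions are then vectors of $\mathbb R^n$, $R$ and $P_t$ are product probabilities, and $H$ is the distance of [4].

The letters $C,C_0,C_1,\dots$ denote universal constants, and $C$ may vary from line to line. Bounds $D,D_m$ on dimensions are positive integers. We use the conventions $0\cdot\infty=0$ and $\sup\emptyset=0$.

### 2.2. About the error distribution

**Assumption 1.** *There exist a compact interval $I$ of length $K>0$ with $P(I)\ge 9/10$ and a number $\Lambda\ge2$ such that*
$$h(P,P_x)\le\tfrac12\,h(P,P_y)\quad\text{whenever }\Lambda|x|\le|y|\le K.\tag{2.1}$$

The constant $\Lambda$ is unaffected by changes of location or scale. If (1.1) holds with $M=K/2$, one can take $\Lambda=2^\alpha b/a$. This covers every distribution with finite Fisher information.

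Every log-concave density $p$ satisfies Assumption 1 with $\Lambda=13$. Indeed, let the endpoints of $I$ be the quantiles of orders $1/20$ and $19/20$. The affinity $\rho(x)=1-h^2(P,P_x)$ is even, and it is log-concave by Prékopa's theorem [18], a fact also used in [19]. Since the likelihood ratio of $P_K$ to $P$ is monotone, there is a number $c$ for which
$$\rho(K)\ge\int p\wedge p(\cdot-K)=P_K((-\infty,c])+P((c,\infty))\ge 1/20.$$
The last inequality follows by comparing $c$ with $\max I$. For $|y|\le K$ we therefore have $\rho(y)\ge1/20$, hence $-\log\rho(y)\le3.2\,[1-\rho(y)]$. If $13|x|\le|y|$, convexity gives $1-\rho(x)\le-\log\rho(x)\le-\frac1{13}\log\rho(y)\le\frac14[1-\rho(y)]$.

### 2.3. The risk bound

Let $\{S_m,\ m\in\mathcal M\}$ be a finite or countable family of linear spaces of measurable functions, with $\dim S_m\le D_m$. Let the weights $\Delta_m$ satisfy $\sum_m e^{-\Delta_m}\le1$ and set
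$$\operatorname{pen}(m)=D_m\log\Lambda+\Delta_m.$$

**Theorem 1.** *Under Assumption 1, there is an estimator $\widehat s$ with values in $\bigcup_mS_m$ such that, for all distributions of the independent pairs $(Z_i,Y_i)$ and all $z\ge0$, with probability at least $1-e^{-z}$,*
$$H^2(R,P_{\widehat s})\le C\inf_{m\in\mathcal M}\Big\{\inf_{t\in S_m}H^2(R,P_t)+\operatorname{pen}(m)\Big\}+Cz.$$

Integration gives the same bound in expectation, without the term $Cz$. For example, let $s$ be any point of any $D$-dimensional subspace of $\mathbb R^n$. Let the errors be uniform on $[-1,1]$, except for $k$ observations with arbitrary distributions. Then
$$\mathbb E\Big[\sum_i\big(1\wedge|\widehat s_i-s_i|\big)\Big]\le C(D+k).$$
With standard Cauchy errors, the same holds for $1\wedge|\widehat s_i-s_i|^2$.

## 3. The covering theorem

### 3.1. Preliminary considerations

We shall often use the following consequence of the triangle inequality in $\mathbb L_2$. For any event $A$,
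$$\sqrt{Q(A)}\le\sqrt{P(A)}+\sqrt2\,h(P,Q),\quad\text{hence}\quad Q(A)\le2P(A)+4h^2(P,Q).\tag{3.1}$$
Moreover, if two probabilities give mass at least $9/10$ to disjoint sets, their affinity is at most $2\sqrt{9/100}$. Their squared distance is therefore at least $2/5$.

Let $g(x)=h^2(P,P_x)$. By (2.1), $g(x)\to0$ as $x\to0$. Thus $P$ is a limit in total variation of its convolutions with uniform distributions, and it has a density $p$. Plancherel's formula, applied to $\sqrt p$, provides a probability $\nu$ on $\mathbb R$ such that
$$g(x)=\int(1-\cos\zeta x)\,d\nu(\zeta).\tag{3.2}$$
We call a function $g\le1$ of the form (3.2) *admissible* if
$$g(x)\le g(y)/4\ \text{ for }\Lambda|x|\le|y|\le K,\qquad g(x)\ge2/5\ \text{ for }|x|>K.$$
Our function $g$ is admissible, and so is the average of two admissible functions with the same $K$ and $\Lambda$. By (3.2), $\sqrt g$ is even and subadditive. The same is true of $\sqrt N$, where
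$$N(v)=\sum_ig(v_i).$$

For $0\le x\le\infty$, set
$$G(x)=\sup_{|y|\le x}g(y),\qquad f(x)=\int(1\wedge\zeta^2x^2)\,d\nu(\zeta).$$

**Lemma 1.** *If $g$ is admissible, then*

(a) $G(\lambda x)\le(1+\lambda)^2G(x)$ *for* $\lambda,x\ge0$;

(b) $G(\Lambda^{-k}x)\le4^{-k}G(x)$ *for* $0\le x\le K$ *and* $k\in\mathbb N$;

(c) $G(|x|/\Lambda)\le\frac52g(x)$ *for all* $x\in\mathbb R$;

(d) $G/2\le f\le7G$.

*Proof.* Subadditivity gives (a), and admissibility gives (b) and (c). Since $1-\cos y\le2(1\wedge y^2)$ and $f$ is nondecreasing, $G\le2f$. Since $1-y^{-1}\sin y\ge(1\wedge y^2)/7$, we also have $G(x)\ge x^{-1}\int_0^xg\ge f(x)/7$. The case $x=\infty$ follows by monotone convergence. □

### 3.2. Covering a ball by ellipsoids

Let $S$ be a linear subspace of $\mathbb R^n$. For $W\in\mathbb R_+^n$, define
$$Q_W(v)=\sum_iW_iv_i^2,\qquad\sigma_i(W)=\sup\{|v_i|:v\in S,\ Q_W(v)\le1\}.$$
The form $Q_W$ may be degenerate on $S$, and $\sigma_i(W)$ may be infinite.

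**Theorem 2.** *Let $f$ be associated as above with an arbitrary probability $\nu$, and let $\dim S\le D\le w$. There is a set $\mathcal W\subset\mathbb Q_+^n$ with at most $C_0^D$ elements such that*

(i) *every $W\in\mathcal W$ satisfies $\sum_if(\sigma_i(W))\le20w$;*

(ii) *every $v\in S$ with $\sum_if(|v_i|)\le w$ satisfies $Q_W(v)\le3D$ for some $W\in\mathcal W$.*

### 3.3. Proof of Theorem 2

Let $\tau_i$ be the value of $\sigma_i$ when $W_i$ is replaced by $0$. Since $\sigma_i^{-2}=\inf\{Q_W(v):v\in S,\ v_i=1\}$, we have $\sigma_i^{-2}=W_i+\tau_i^{-2}$. Hence $\sigma_i\le\tau_i$ and $1\wedge W_i\tau_i^2\le2W_i\sigma_i^2$. The numbers $W_i\sigma_i^2$ are the diagonal entries of the orthogonal projector onto $\{(\sqrt{W_i}\,v_i)_i:v\in S\}$. It follows that, for every $W$,
$$\sum_i(1\wedge W_i\tau_i^2)\le2D.\tag{3.3}$$

We now draw $W$ at random. Set $q=D/(2w)\le1/2$ and $W_i=\varepsilon_i\zeta_i^2$, where the $\varepsilon_i$ are Bernoulli with parameter $q$, the $\zeta_i$ have distribution $\nu$, and all are independent. Then
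$$\mathbb E[1\wedge W_ix^2]=qf(x)\quad\text{for }0\le x\le\infty.$$

Fix $v$ as in (ii). Let $A_i=\{W_iv_i^2\le1\}$ and $A=\bigcap_iA_i$. We have $\mathbb P[A_i^c]\le qf(|v_i|)\le1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$,
$$\mathbb P[A]\ge4^{-qw}=2^{-D}.$$
Conditionally on $A$, the $W_i$ remain independent and satisfy
$$\mathbb E[W_iv_i^2\,|\,A]\le\mathbb E[1\wedge W_iv_i^2]=qf(|v_i|),$$
$$\mathbb E[1\wedge W_ix^2\,|\,A]\ge\mathbb E[(1\wedge W_ix^2)\mathbf 1_{A_i}]\ge qf(x)-qf(|v_i|).$$
The first bound gives $\mathbb E[Q_W(v)|A]\le D/2$. Since $\tau_i$ does not depend on $W_i$, we may use the second with $x=\tau_i$. Together with (3.3), it gives
$$\mathbb E\Big[\sum_if(\sigma_i)\,\Big|\,A\Big]\le\mathbb E\Big[\sum_if(\tau_i)\,\Big|\,A\Big]\le\frac{2D}q+w=5w.$$
By Markov's inequality, with conditional probability at least $1/2$, $W$ satisfies both (i) and $Q_W(v)\le2D$.

Let $\mu$ be the distribution of $W$ conditioned on (i). It does not depend on $v$, and we have shown that
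$$\mu\{W:Q_W(v)\le2D\}\ge\epsilon:=2^{-D-1}$$
for every $v$ as in (ii). The affine functions $W\mapsto2D-Q_W(v)$, $v\in S$, span a space of dimension at most $1+D(D+1)/2$. These half-spaces therefore form a class of VC dimension at most $d=2D^2$.

The $\epsilon$-net theorem [5, 12] states that a sample from $\mu$ of size $\lceil Cd\epsilon^{-1}\log(2/\epsilon)\rceil$ meets, with positive probability, every member of such a class whose measure is at least $\epsilon$. We obtain at most $CD^32^D\le C_0^D$ vectors. Finally, we make their coordinates rational by multiplying them by factors in $[1,3/2]$. This preserves (i) and yields (ii). □

## 4. Tests for a fixed design

### 4.1. Rounding a pair of points

A T-estimator discretizes the model once and for all. We shall instead round each pair of points in a way that depends on their difference. For $v\in\mathbb R^n$, let $[v]$ be obtained from $v$ by replacing each coordinate of absolute value larger than $K$ by a symbol $*$.

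**Proposition 1.** *Let $g$ be admissible and $\dim S\le D\le y$. There are finitely many symmetric sets $\mathcal E_j\subset S$ and maps $\pi_j:S\to\mathbb R^n$ such that*

(i) *the $\mathcal E_j$ cover $\{v\in S:N(v)\le y\}$;*

(ii) *$N(t-\pi_jt)\le4^{-8}y$ for all $j$ and all $t\in S$;*

(iii) *for each $t\in S$, the pair $(j,[\pi_ju-\pi_jt])$ takes at most $\exp[C_1D\log(\Lambda y/D)]$ values as $j$ and $u\in t+\mathcal E_j$ vary.*

*Proof.* If $N(v)\le y$, Lemma 1 gives $\sum_if(|v_i|/\Lambda)\le18y$. We apply Theorem 2 with $w=18y$. The sets $\{v\in S:Q_W(v)\le3\Lambda^2D\}$, $W\in\mathcal W$, then satisfy (i).

Fix one of them, $\mathcal E$, write $Q=Q_W$ and let $L=\{i:\sigma_i>K\}$. By Lemma 1(d) and admissibility,
$$\sum_iG(\sigma_i)\le720y,\qquad|L|\le1800y.$$
Set $\delta=\Lambda^{-16}$ and define $\kappa\ge0$ on $S$ by
$$\kappa^2(v)=\frac{Q(v)}{4\delta^2D}\ \vee\ \frac{\sum_{i\notin L}g(v_i)}{11520\cdot4^{-16}y}.$$
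The function $\kappa$ is even and subadditive. For $i\notin L$ we have $|v_i|\le K\sqrt{Q(v)}$. These coordinates, and therefore $\kappa$, are thus defined on $S/\ker Q$. We identify this quotient, equipped with the norm $\sqrt Q$, with a Euclidean space $\mathbb R^d$, $d\le D$.

Let $\gamma$ be a standard Gaussian vector in this space. For $i\notin L$, $\gamma_i$ has the distribution of $\sigma_iU$ with $U$ standard normal. By Lemma 1(a) and (b),
$$\mathbb E[g(\delta\gamma_i)]\le\mathbb E[(1+|U|)^2]\,G(\delta\sigma_i)\le4\cdot4^{-16}G(\sigma_i).$$
Two applications of Markov's inequality give $\mathbb P[\kappa(\delta\gamma)\le1]\ge1/2$. The set $V=\{\kappa\le1\}\subset\mathbb R^d$ consequently satisfies
$$\operatorname{vol}(V)\ge\tfrac12(2\pi\delta^2)^{d/2}.\tag{4.1}$$

Let $T\subset S$ be maximal with the property that $\kappa(c-c')>2$ for distinct $c,c'\in T$. For each $t\in S$, choose $c(t)\in T$ with $\kappa(t-c(t))\le2$ and define
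$$(\pi t)_i=c(t)_i\ \text{ for }i\notin L,\qquad(\pi t)_i=\delta K\lfloor t_i/(\delta K)\rfloor\ \text{ for }i\in L.$$
Since $G(\delta K)\le4^{-16}$, we get (ii) from
$$N(t-\pi t)\le4^{-16}(4\cdot11520+1800)y\le4^{-8}y.$$

Now fix $t$ and let $u$ vary in $t+\mathcal E$. Distinct values of $c(u)$ give disjoint sets $c(u)+V$. All of them lie in the Euclidean ball of center $t$ and radius $(\sqrt3\Lambda+6\delta)\sqrt D\le2\Lambda\sqrt D$. Comparison with a Gaussian integral bounds the volume of this ball by $e^{2D}(2\pi\Lambda^2)^{d/2}$. By (4.1), $c(u)$ takes at most $2e^{2D}\Lambda^{17D}$ values.

For $i\in L$, the $i$th coordinate of $[\pi u-\pi t]$ is determined by comparing $u_i$ with at most $3/\delta$ thresholds, which depend on $t_i$ only. This makes at most $J=5400\Lambda^{16}y$ affine inequalities on $S$. They define a class of VC dimension at most $D$, so by Sauer's lemma they have at most $(eJ/D)^D$ joint outcomes. Multiplying these two counts by $C_0^D$ gives (iii). □

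### 4.2. The tests

With a view to Section 6, we allow the two hypotheses to have different error distributions. We say that $P$ and $P'$ are *aligned* if both satisfy Assumption 1 with the same $I$ and $\Lambda$, and $h(P,P')\le2h(P,P'_x)$ for all $x$. This includes the case $P'=P$. By the triangle inequality, the last condition implies
$$h(P,P_x)\vee h(P',P'_x)\le3h(P,P'_x)\quad\text{for all }x.\tag{4.2}$$

Let $p_a$ and $p'_b$ be the densities of $P_a$ and $P'_b$. If $|a-b|\le K$, we set, with $0/0=1$,
$$\phi_{a,b}=\overline\phi_{a,b}=\frac{\sqrt{p_a}+2\sqrt{p'_b}}{2\sqrt{p_a}+\sqrt{p'_b}}.$$
This is a variant of the function $\phi_{1/3}$ of [4]. If $|a-b|>K$, the intervals $a+I$ and $b+I$ are disjoint. We then let $\phi_{a,b}$ equal $1/2$ on $a+I$, $2$ on $b+I$ and $1$ elsewhere, and we let $\overline\phi_{a,b}$ equal $1/2$ on $a+I$ and $2$ elsewhere.

In both cases $\phi_{a,b}\le\overline\phi_{a,b}$, and exchanging the hypotheses changes $\phi_{a,b}$ into its inverse. The useful feature of the second case is that all remote values of $b$ share the same majorant.

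**Lemma 2.** *For every probability $Q$ on $\mathbb R$,*
$$\mathbb E_Q[\overline\phi_{a,b}]\le1-\tfrac15h^2(P_a,P'_b)+6h^2(Q,P_a).$$

*Proof.* If $|a-b|>K$, (3.1) bounds the expectation by $\frac12+\frac32[\frac15+4h^2(Q,P_a)]$, which suffices since $h\le1$.

Otherwise we follow the proof of Lemma 2 of [4]. Write $\phi_{a,b}=U'/U$ with $U=(2\sqrt{p_a}+\sqrt{p'_b})/3$ and $U'=(\sqrt{p_a}+2\sqrt{p'_b})/3$. If $q$ is the density of the absolutely continuous part of $Q$, then
$$q\phi_{a,b}=\phi_{a,b}(\sqrt q-U)^2+2U'\sqrt q-UU'.$$
We bound $\phi_{a,b}$ by $2$ in the first term and on the singular part of $Q$. Since $4U-2U'=2\sqrt{p_a}$, this gives
$$\mathbb E_Q[\phi_{a,b}]\le2-2\langle\sqrt{p_a},\sqrt q\rangle+2\|U\|^2-\langle U,U'\rangle=1-\tfrac13h^2(P_a,P'_b)+2h^2(Q,P_a).\qquad\square$$

The next theorem controls simultaneously the tests of one point against all distant points of an unbounded linear space. Expectations of suprema are understood as outer expectations.

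**Theorem 3.** *Let $P,P'$ be aligned, let $\dim S\le D$ and set $r_0=C_2D\log\Lambda$. There are positive statistics $\Phi_{t,u}$, $t,u\in S$, equal to $1$ when $H^2(P_t,P'_u)<r_0$, with the following property. For every product probability $R$ and every $r\ge r_0$,*
$$\mathbb E_R\Big[\sup_{u:\,H^2(P_t,P'_u)\ge r}\Phi_{t,u}\Big]\le\exp\Big[-\frac r{20}+12H^2(R,P_t)\Big]\quad\text{for all }t\in S,\tag{4.3}$$
$$\mathbb E_R\Big[\sup_{t:\,H^2(P_t,P'_u)\ge r}\frac1{\Phi_{t,u}}\Big]\le\exp\Big[-\frac r{20}+12H^2(R,P'_u)\Big]\quad\text{for all }u\in S.\tag{4.4}$$
*If $P'=P$, then $\Phi_{u,t}=1/\Phi_{t,u}$.*

*Proof.* Take $g(x)=[h^2(P,P_x)+h^2(P',P'_x)]/2$. Given $t,u$ with $H^2(P_t,P'_u)\ge r_0$, let $y$ be the power of $2$ such that $y/2<H^2(P_t,P'_u)\le y$. By (4.2), $N(u-t)\le9y$. We use Proposition 1 at level $9y$, take the first $j$ with $u-t\in\mathcal E_j$, and set
$$\tilde t=\pi_jt,\qquad\tilde u=\pi_ju,\qquad\Phi_{t,u}=\prod_i\phi_{\tilde t_i,\tilde u_i}(Y_i).$$
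The sets $\mathcal E_j$ are symmetric, so the two hypotheses play symmetric roles. This gives the last assertion, and it is enough to prove (4.3).

Both $H^2(P_t,P_{\tilde t})$ and $H^2(P'_u,P'_{\tilde u})$ are at most $18\cdot4^{-8}y\le y/3600$. Therefore
$$H^2(P_{\tilde t},P'_{\tilde u})\ge\Big(\frac1{\sqrt2}-\frac1{30}\Big)^2y\ge\frac{4y}9,\qquad H^2(R,P_{\tilde t})\le2H^2(R,P_t)+\frac y{1800}.$$
By Lemma 2 and independence, the majorant $\overline\Phi_{t,u}=\prod_i\overline\phi_{\tilde t_i,\tilde u_i}(Y_i)$ satisfies
$$\mathbb E_R[\overline\Phi_{t,u}]\le\exp[-y/12+12H^2(R,P_t)].$$

For fixed $t$ and $y$, this majorant depends on $u$ only through $(j,[\tilde u-\tilde t])$. There are thus at most $\exp[C_1D\log(9\Lambda y/D)]$ different majorants. Since $y\ge r_0$, this number is at most $e^{y/60}$ if $C_2$ is large enough. We bound the supremum in (4.3) by the sum of all the majorants. For $C_2$ large, the sum of $e^{-y/15}$ over the powers of two $y\ge r$ is at most $e^{-r/20}$, which concludes the proof. □

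### 4.3. Proof of Theorem 1 for a fixed design

We use a penalized version of the selection rule of [3]. Let $S'_m$ consist of the rational combinations of a basis of $S_m$, and enumerate $\Theta=\{(m,t):t\in S'_m\}$. For $\theta=(m,t)$ and $\theta'=(m',u)$, write $H(\theta,\theta')=H(P_t,P_u)$. Let $\Phi_{\theta,\theta'}$ be the statistic $\Phi_{t,u}$ of Theorem 3 for $P'=P$, $S=S_m+S_{m'}$ and $D=D_m+D_{m'}$.

We say that $\theta'$ is *preferred* to $\theta$ if
$$\log\Phi_{\theta,\theta'}\ge\operatorname{pen}(m')-\operatorname{pen}(m).$$
Of any two points, at least one is preferred to the other. Set
$$\mathcal D(\theta)=\sup\{H^2(\theta,\theta'):\theta'\text{ is preferred to }\theta\}.$$
Let $\widehat\theta=(\widehat m,\widehat s)$ be the first point at which $\mathcal D+\operatorname{pen}$ is within $1$ of its infimum. Since $H^2(\theta,\widehat\theta)\le\mathcal D(\theta)\vee\mathcal D(\widehat\theta)$, we have, for all $\theta$,
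$$H^2(\theta,\widehat\theta)\vee\operatorname{pen}(\widehat m)\le\mathcal D(\theta)+\operatorname{pen}(m)+1.\tag{4.5}$$

Fix $\theta$ and $r\ge2C_2\operatorname{pen}(m)$. Suppose that $\theta'$ is preferred to $\theta$ and that $H^2(\theta,\theta')>r$. Then $H^2(\theta,\theta')\ge r_0$, where $r_0=C_2(D_m+D_{m'})\log\Lambda$. Otherwise we would have $\Phi_{\theta,\theta'}=1$, hence $\operatorname{pen}(m')\le\operatorname{pen}(m)$ and $r_0\le r$, a contradiction.

We may therefore apply (4.3) with $r\vee r_0$, use Markov's inequality and sum over $m'$. Since $\sum_{m'}e^{-\operatorname{pen}(m')}\le1$,
$$\mathbb P[\mathcal D(\theta)>r]\le\exp\big[\operatorname{pen}(m)-r/20+12H^2(R,P_t)\big].$$
By (4.5), with probability at least $1-e^{-z}$,
$$H^2(\theta,\widehat\theta)+\operatorname{pen}(\widehat m)\le C\big[H^2(R,P_t)+\operatorname{pen}(m)+z\big].\tag{4.6}$$
The theorem follows from the triangle inequality, the density of $S'_m$ in $S_m$ and a nearly optimal choice of $\theta$. □

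Each factor of our statistics lies in $[1/2,2]$. Replacing $k$ responses by arbitrary values, even after inspection of the sample, thus multiplies the statistics by at most $4^k$. This only adds $Ck$ to (4.6).

## 5. Random design

We apply the preceding construction conditionally on $Z=(Z_1,\dots,Z_n)$, and denote by $H_Z$ the corresponding fixed design distance.

The estimator can be taken jointly measurable. Only countably many candidates occur, so the covering property in Theorem 2 and the maximality of $T$ are needed only on a countable set. We take the first suitable list of rational weights in a fixed enumeration, build $T$ greedily, and let $c(t)$ be the first suitable point. Each choice is then decided by countably many measurable conditions on $Z$.

It remains to pass from $H_Z$ to $H$. Proposition 1 allows us to do this without any condition on the design.

**Proposition 2.** *Let $g$ be admissible, let $S$ be a linear space of measurable functions with $\dim S\le D$, and let $z\ge0$. With probability at least $1-e^{-z}$, for all $v\in S$,*
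$$\sum_i\mathbb E[g(v(Z_i))]\le200\sum_ig(v(Z_i))+C(D\log\Lambda+z).$$

*Proof.* By continuity, we may restrict $v$ to a countable dense subset of $S$. We use Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $Z'$ be an independent copy of $Z$. Set $N_1(v)=\sum_ig(v(Z_i))$, $N_2(v)=\sum_ig(v(Z'_i))$ and $\overline N=\mathbb E[N_1]$. Let $r=C_3D\log\Lambda+40z$ with $C_3$ large, and let $E$ be the event that $\overline N(v)>200N_1(v)+2r$ for some $v$. Given $Z$ and such a $v$, we have $N_2(v)\ge\overline N(v)/2$ with probability at least $1/2$. Hence $\mathbb P[E]\le2\mathbb P[E']$, where $E'$ is the event that some $v$ satisfies
$$N(v):=N_1(v)+N_2(v)\ge r\quad\text{and}\quad N_1(v)\le N(v)/100.\tag{5.1}$$

Fix the $2n$ design points and exchange each $Z_i$ with $Z'_i$ independently with probability $1/2$. This does not change the probability of $E'$. We view $S$ as a subspace of $\mathbb R^{2n}$.

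For $v$ satisfying (5.1), let $y$ be the power of $2$ with $y/2<N(v)\le y$. In Proposition 1, choose $j$ with $v\in\mathcal E_j$ and set $\tilde v=\pi_jv-\pi_j0$, so that $\sqrt{N(v-\tilde v)}\le\sqrt y/128$. Let $\beta_i=g(\tilde v_i)$ if $|\tilde v_i|\le K$, and $\beta_i=1$ otherwise. Then $g(\tilde v_i)\le\beta_i\le\frac52g(\tilde v_i)$. The sum of all the $\beta_i$ is at least $(2^{-1/2}-1/128)^2y\ge0.48y$. Their sum over the first sample is at most $\frac52(1/10+1/128)^2y\le0.03y$.

For a fixed vector $\beta$, Chernoff's bound shows that the exchanges produce this situation with probability at most $e^{-0.03y}$. Since $\beta$ depends only on $[\tilde v]$, it takes at most $\exp[C_1D\log(\Lambda y/D)]\le e^{y/200}$ values. Summing over the powers of two $y\ge r$, we get $\mathbb P[E]\le4e^{-r/40}\le e^{-z}$. □

*End of the proof of Theorem 1.* Fix $\theta=(m,t)$. Each of the following statements holds with probability at least $1-e^{-z}$.

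- Inequality (4.6) is valid for $H_Z$.
- We have $H_Z^2(R,P_t)\le2H^2(R,P_t)+z$, because $\mathbb E[e^X]\le e^{2\mathbb E[X]}$ when $0\le X\le1$.
- For every $m'$, the conclusion of Proposition 2 holds on $S_m+S_{m'}$ with $z+\Delta_{m'}$ in place of $z$.

When all three hold,
$$H^2(P_t,P_{\widehat s})\le C\big[H_Z^2(P_t,P_{\widehat s})+\operatorname{pen}(m)+\operatorname{pen}(\widehat m)+z\big]\le C\big[H^2(R,P_t)+\operatorname{pen}(m)+z\big].$$
We replace $z$ by $z+\log3$ and conclude as before, using $\operatorname{pen}(m)\ge\log2$. □

## 6. Unknown error distributions

An unknown noise level is a second source of non-compactness. It can also be handled without a logarithm.

Let $\mathcal F$ be a countable set of distributions, each satisfying Assumption 1 with the same $\Lambda$ and its own interval $I_F$ of length $K_F$. Define the pseudo-distance $\overline h(F,F')=\inf_xh(F,F'_x)$. We only restrict the size of $\mathcal F$ within each octave of scales:
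$$\sum_{F'\in\mathcal F:\ x\le K_{F'}\le2x}\exp\big[-n\overline h^2(F,F')/40\big]\le e^\Gamma\quad\text{for all }F\in\mathcal F,\ x>0.\tag{6.1}$$

**Theorem 4.** *Assume (6.1) and that every $S_m$ contains the constants. There is an estimator $(\widehat F,\widehat s)$ such that, for all distributions of the independent pairs $(Z_i,Y_i)$ and all $z\ge0$, with probability at least $1-e^{-z}$,*
$$H^2(R,\widehat F_{\widehat s})\le C\inf_m\Big\{\inf_{F\in\mathcal F,\ t\in S_m}H^2(R,F_t)+\operatorname{pen}(m)\Big\}+C(\Gamma+z).$$

*Proof.* We start with a fixed design and apply the rule of Section 4.3 to triples $\theta=(m,t,F)$ and $\theta'=(m',u,F')$, with $H(\theta,\theta')=H(F_t,F'_u)$. Let $S=S_m+S_{m'}$, $D=D_m+D_{m'}$ and $r_0=13C_2D\log\Lambda$. We set $\Phi_{\theta,\theta'}=1$ when $H^2(\theta,\theta')<r_0$. Otherwise we define the statistic for one ordering of the pair, as follows, and take its inverse for the other.

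*Comparable scales.* Suppose that $\Lambda^{-10}\le K_{F'}/K_F\le\Lambda^{10}$, and fix an ordering of $\{F,F'\}$. Let $b$ minimize $h(F,F'_b)$ among the shifts for which $I_F$ meets $b+I_{F'}$. All other shifts give a squared distance of at least $2/5$, so that
$$h(F,F'_b)\le2\overline h(F,F').\tag{6.2}$$
The interval $I=I_F\cup(b+I_{F'})$ has length $|I|\le\Lambda^{11}(K_F\wedge K_{F'})$. If $\Lambda^{13}|x|\le|y|\le|I|$ and $|y|>K_F$, then $|x|\le\Lambda^{-2}K_F$, whence $h^2(F,F_x)\le1/16\le h^2(F,F_y)/4$. The same applies to $F'$. Thus $F$ and $F'_b$ are aligned, with constant $\Lambda^{13}$. We take for $\Phi_{\theta,\theta'}$ the statistic $\Phi_{t,u-b}$ of Theorem 3.

*Distant scales.* If $K_{F'}<\Lambda^{-10}K_F$, we set
$$\Phi_{\theta,\theta'}=2^{|A|-n/2},\qquad A=\{i:Y_i\in u_i+I_{F'}\}.$$

We claim that, for fixed $\theta$ and $m'$, and for $r\ge r_0$,
$$\mathbb E_R\Big[\sup_{(u,F'):\,H^2(\theta,\theta')\ge r}\Phi_{\theta,\theta'}\Big]\le(21e^\Gamma\log_2\Lambda+2)\exp\Big[-\frac r{40}+12H^2(R,F_t)\Big].\tag{6.3}$$
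We may assume that $r\le n$, since $H^2\le n$.

We always have $H^2(\theta,\theta')\ge n\overline h^2(F,F')$. By Theorem 3, each $F'$ of comparable scale therefore contributes at most $\exp[-(r+n\overline h^2(F,F'))/40+12H^2(R,F_t)]$. These $F'$ occupy at most $21\log_2\Lambda$ octaves, and (6.1) gives the first term of (6.3).

Put $h_i=h(R_i,F_{t_i})$. All the $F'$ of much larger scale lead to the same statistic $2^{n/2-|\{i:Y_i\in t_i+I_F\}|}$. By (3.1), its expectation is at most
$$\Pi:=\prod_i2^{-1/2}(6/5+4h_i^2)\le\exp[-0.15n+3H^2(R,F_t)].$$

There remain the $F'$ with $K_{F'}<\ell:=\Lambda^{-10}K_F$. Any closed interval $J$ of length $\ell$ satisfies $F(J)\le1/10$. Indeed, one of the disjoint intervals $J+2k\ell$, $0\le k<64$, has mass at most $1/64$. Since $128\ell\le\Lambda^{-3}K_F$, (3.1) and Lemma 1(b) give $\sqrt{F(J)}\le(1+\sqrt2)/8$. Consequently $R_i(J)\le1/5+4h_i^2$.

Since $S$ contains the constants, the polyhedron $\{v\in S:Y_i-\ell\le v_i\le Y_i\text{ for }i\in A\}$ is nonempty. A minimal face of it is an affine space of the form
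$$\{v\in S:v_i=Y_i-\varepsilon_i\ell\text{ for }i\in B\},$$
where $\varepsilon\in\{0,1\}^B$ and the coordinates in $B$ are linearly independent on $S$. In particular $|B|\le D$. The point $v$ of smallest Euclidean norm in this space depends only on $(B,\varepsilon)$ and $(Y_i)_{i\in B}$, and
$$|A|\le D+|\{i\notin B:Y_i\in[v_i,v_i+\ell]\}|.$$
There are at most $(2en/D)^D$ pairs $(B,\varepsilon)$. For each of them we condition on $(Y_i)_{i\in B}$. The total contribution is then at most $(4en/D)^D\Pi$. Since $n\ge r_0$, this is at most $\exp[-n/20+3H^2(R,F_t)]$ for $C_2$ large. This proves (6.3).

With (6.3) in place of (4.3) and $r\ge26C_2\operatorname{pen}(m)$, the argument of Section 4.3 gives (4.6) with $z+\Gamma$ in place of $z$. This settles the fixed design.

For a random design, choose $b$ satisfying (6.2) with $F'=\widehat F$; this choice does not require comparable scales. Then
$$H(F_t,\widehat F_{\widehat s})\le H(F_t,F_{\widehat s-b})+2\sqrt n\,\overline h(F,\widehat F).$$
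Moreover, $\sqrt n\,\overline h(F,\widehat F)\le H_Z(F_t,\widehat F_{\widehat s})$ and, as in (4.2), $H_Z(F_t,F_{\widehat s-b})\le3H_Z(F_t,\widehat F_{\widehat s})$. We conclude as in Section 5, applying Proposition 2 with the fixed distribution $F$ to the function $\widehat s-b-t$. □

**Example 1 (unknown scale).** Let $P$ satisfy Assumption 1 and let $P^\lambda$ be its dilation by $\lambda>0$. Suppose that, for some positive $a,b,\beta$,
$$a|\log\lambda|\le\overline h^\beta(P,P^\lambda)\le b|\log\lambda|\quad\text{for }|\log\lambda|\le1.$$
This holds with $\beta=1$ for Gaussian, Laplace or Cauchy errors, and with $\beta=2$ for uniform errors. Take $\mathcal F=\{P^\lambda:\log\lambda\in n^{-\beta/2}\mathbb Z\}$. Comparing each $F'$ of an octave with the element of that octave closest to $F$, we bound the sum in (6.1) by $\sum_{k\in\mathbb Z}\exp[-(a|k|)^{2/\beta}/160]$. The discretization costs at most $b^{1/\beta}$ in $H$. Letting the scale range over the whole of $(0,\infty)$ therefore adds to the bound of Theorem 1 only a constant depending on $P$.

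**Example 2 (unknown log-concave errors).** By Theorem 4 of [14], there is an $\eta>0$ such that the centered log-concave distributions with variance in $[1-\eta,1+\eta]$ have Hellinger $\epsilon$-entropy at most $C\epsilon^{-1/2}$. Let $\mathcal F$ consist of a minimal $n^{-2/5}$-net of this set and its dilations by the integer powers of $\sqrt{1+\eta}$. For log-concave distributions, the interquantile range used in Section 2.2 is within universal factors of the standard deviation. Hence (6.1) holds with $\Gamma=Cn^{1/5}$, and $\Lambda=13$. For every design we obtain
$$\mathbb E\big[H^2(R,\widehat F_{\widehat s})\big]\le C\inf_m\Big\{\inf_{F\text{ log-concave},\ t\in S_m}H^2(R,F_t)+D_m+\Delta_m\Big\}+Cn^{1/5}.$$

## 7. Lower bounds

For a fixed design, let $\mathcal R(P,S)=\inf_{\widehat s}\sup_{s\in S}\mathbb E_s[H^2(P_s,P_{\widehat s})]$, where the estimators take their values in $\mathbb R^n$.

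**Proposition 3.**

(i) *If $P$ has finite Fisher information, there is a constant $c(P)>0$ such that $\mathcal R(P,S)\ge c(P)\dim S$ for every $n$ and every linear subspace $S$ of $\mathbb R^n$.*

(ii) *If $\Lambda\wedge(n/D)\ge C$, there exist a subspace $S$ of dimension $D$ and a distribution $P$ with a bounded symmetric unimodal density, satisfying Assumption 1 with constant $\Lambda$, such that*
$$\mathcal R(P,S)\ge C^{-1}D\log\big(\Lambda\wedge(n/D)\big).$$

*Proof.* (i) Let $\mathcal I$ be the Fisher information, and let $s$ be a standard Gaussian vector of $S$. The variances of the $s_i$ are at most $1$ and sum to $D=\dim S$, so $\sum_i\mathbb E[s_i^4]\le3D$. The van Trees inequality [11], applied in an orthonormal basis of $S$, gives $\mathbb E\|s-\tilde s\|^2\ge D/(1+\mathcal I)$ for every estimator $\tilde s$.

Let $\tilde s$ be obtained by truncating the coordinates of $\widehat s$ at $\pm M$, where $M^2=24(1+\mathcal I)$. Distinguishing the cases $|s_i|\le M$ and $|s_i|>M$, we find
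$$(s_i-\tilde s_i)^2\le4M^2\big[1\wedge(s_i-\widehat s_i)^2\big]+4s_i^4/M^2.$$
Hence $\sum_i\mathbb E[1\wedge(s_i-\widehat s_i)^2]\ge D/[8M^2(1+\mathcal I)]$. The ratio $h^2(P,P_x)/(1\wedge x^2)$ is continuous and positive for $x\ne0$, with positive limits at $0$ and at infinity. It is thus bounded away from $0$, and (i) follows.

(ii) Let $M=\lfloor(\Lambda/192)^{1/2}\wedge(n/D)^{1/3}\rfloor$, which we may assume to be at least $32$, and let $\epsilon=M^{-2}$. Set $\psi(x)=e^{-|x|}$, $\chi=\mathbf 1_{[-\epsilon/2,\epsilon/2]}$ and $p=(\psi+\chi)^2/c$. The normalizing constant $c$ lies in $[1,2]$. With subscripts denoting translates,
$$\|\psi-\psi_x\|^2\le x^2,\qquad\|\chi-\chi_x\|^2=2(|x|\wedge\epsilon),\qquad\langle\psi-\psi_x,\chi-\chi_x\rangle\ge0,$$
the last inequality because $\psi$ and $\chi$ are symmetric and unimodal. Therefore
$$\tfrac12(|x|\wedge\epsilon)\le g(x)\le x^2+2(|x|\wedge\epsilon).$$
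In particular, $\epsilon|x|/8\le g(x)\le6|x|$ for $|x|\le4$. Assumption 1 thus holds with $I=[-2,2]$ and the constant $192M^2\le\Lambda$.

Consider the shifts $x_j=j\epsilon$, $1\le j\le M$. Their squared Hellinger distances are at least $\epsilon/2$. They also satisfy $g(x_j)\le3\epsilon$ and $\sqrt{p_{x_j}/p}\le3$. The Kullback divergence of $P_{x_j}$ from $P$ is then at most
$$\int(p_{x_j}-p)^2/p\le32g(x_j)\le96\epsilon.$$

Let $k=\lfloor M^2\log M/384\rfloor$, so that $1\le k\le n/D$. Let $S$ be spanned by the indicators of $D$ disjoint blocks of $k$ coordinates. Give the blocks independent values, uniformly distributed on $\{x_1,\dots,x_M\}$. By Fano's lemma, the value of a given block is misidentified by any procedure with probability at least $1-1/4-\log2/\log M\ge1/2$. Applying this to the $x_j$ nearest to $\widehat s$ for $H$ on that block, we see that the block contributes at least $k\epsilon/16\ge C^{-1}\log M$ to the Bayes risk. Summing over the blocks gives (ii). □

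## 8. Conclusion

For errors with finite Fisher information, the minimax Hellinger risk of every linear model is of the order of its dimension, and a robust estimator attains this order. Neither the size of the regression function nor the geometry of the design plays a role. Under Assumption 1 in general, the only additional factor is $\log\Lambda$, which depends on the errors alone. Proposition 3(ii) shows that this factor is necessary in the worst case. With $\Lambda=n/D$, it also shows that the bound $D\log(n/D)$ of [2] cannot be improved uniformly over unimodal errors.

Our estimator shares the practical defects of T-estimators: it involves far too many tests to be computed, and its constants are large. We do not know whether $\rho$-estimators themselves satisfy Theorem 1 under Assumption 1.
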